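# Incremental Random Games Can Be Solved Exactly in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that certifies the value of a game tree with branching factor $b$ and depth $n$ must read at least $b^{\lfloor n/2\rfloor}$ leaves. Practical planners give up certainty and discard moves on the evidence of shallow searches. We determine how much this can save in the *incremental* model, a standard benchmark for minimax and Monte Carlo tree search in which every move carries an independent random reward. For every fixed $b$, we give an algorithm that finds the exact minimax value and the entire optimal line of play with probability $1-\delta$, in time polynomial in $n$ and $1/\delta$. It works for all log-concave reward distributions of unit variance, including uniform and Gaussian ones, and need not be told the distribution. For Gaussian rewards it needs only leaf evaluations. The proof rests on the fact that, in expectation, only $O(1/s)$ nodes can individually carry the root's value across a given window of width $s$. Shallow lookahead cannot achieve the same guarantee, since every depth-$k$ rule errs with probability $\Omega(1/k)$. The opponent is also essential: the one-player Gaussian problem requires $\exp(\Omega(n^{1/3}))$ queries.

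## 1 Introduction

The classical analysis of game-tree search differs from its practice in two ways. First, the analysis concerns algorithms, such as alpha-beta, that discard a move only after proving it irrelevant. These take exponential time on every input (Knuth & Moore, 1975). Successful programs follow a few lines deeply and abandon the others without proof (Buro, 1995; Kocsis & Szepesvári, 2006). Second, average-case analyses usually assume independent leaf values. In real games nearby positions have similar values, which is what makes a shallow search informative.

We address both differences in the incremental model, where a leaf's payoff is a sum of independent rewards along its path. The model dates to Fuller et al. (1973) and has long been used to test selective search, but the cost of solving it has remained open. Boige et al. (2025) note that only limited cases have been analyzed. To our knowledge, no published algorithm is known to find the value in subexponential time.

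The natural approach is to prune a deep search with shallower searches, which are themselves pruned in the same way. The difficulty is that errors and costs both compound. A union bound over pruning decisions demands more confidence at every layer of the recursion. Moreover, whether a move survives pruning is correlated with how expensive it is to search.

Our algorithm, SPRUCE (selective pruning with recursive uncertainty-calibrated estimates), handles errors and costs separately. It evaluates positions by sampling from their posterior distribution, which lets us count a pruning mistake only when it occurs at a *pivotal* node. We prove that pivotal nodes are rare. SPRUCE also charges each line of play for the close decisions along it, which makes its cost bound hold on every input.

We show that SPRUCE finds the best first move with probability $1-\delta$ from $\mathrm{poly}(1/\delta)$ queries, whatever the depth. Because the dependence on $\delta$ is polynomial, we can afford to get all $n$ moves right, and so solve the game exactly in polynomial time. Two lower bounds show that this requires both deep, selective search and the presence of an opponent.

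The exponent in our bounds is large and depends on $b$, and we do not claim that SPRUCE is practical with the constants in our proof.

## 2 Setup and Related Work

Two players alternate moves on a complete $b$-ary tree of depth $n$, where $b\ge2$. The *height* $h(v)$ of a node is its distance from the leaves. A player who moves to node $c$ receives a reward $X_c$ from the opponent. Rewards are independent, with law $\mu_1$ for the first player's moves and $\mu_2$ for the second player's. We assume that **$\mu_1$ and $\mu_2$ have log-concave densities and variance one**. The rewards *below* $v$ are those of its proper descendants. All constants depend only on $b$.

The value for the player to move is $V(v)=0$ at a leaf, and otherwise

$$V(v)=\max_{c\text{ child of }v}Y_c,\qquad Y_c=X_c-V(c).\tag{1}$$

The maximizing child is almost surely unique. Following maximizing children down to a leaf gives the *principal variation*. To *solve* the game is to output the value of the root and its principal variation.

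An algorithm learns about the game by *expanding* a node, which reveals the rewards of its children. It may expand the root or any child of an expanded node. Arithmetic operations, comparisons and uniform random draws take unit time.

Let $F_h$ be the distribution function of $V(v)$ at height $h$. For $h\ge1$, let $G_h$ be that of $Y_c$ for a child $c$ of such a node. Then $F_h=G_h^b$, and the densities satisfy $f_h=bG_h^{b-1}g_h$.

### 2.1 Related work

For independent leaves, the exponential cost of alpha-beta is known and is asymptotically optimal among error-free algorithms (Pearl, 1982; Tarsi, 1983). On worst-case uniform trees, allowing bounded error saves only a constant factor (Santha, 1995). In the incremental model, Newborn (1977) analyzed alpha-beta at very small depths, Nau (1982) studied whether deeper search improves decisions, and Devroye & Kamoun (1996) proved a law of large numbers for the value. Korf & Chickering (1996) tested best-first search on this model, and Kocsis & Szepesvári (2006) tested UCT on a discrete win/loss version. None of these works gives a subexponential guarantee.

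SPRUCE combines several existing ideas. Pruning by shallower searches is the idea of ProbCut (Buro, 1995), and our rounds resemble successive elimination (Even-Dar et al., 2006). Baum & Smith (1997) and Hennig et al. (2010) propagate posterior distributions through game trees, the latter using Gaussian increments and random rollouts. Pivotal nodes are related to McAllester's (1988) conspiracies of size one. Comparing two conditionally independent copies of a value is a standard tool for recursions on trees (Aldous & Bandyopadhyay, 2005), applied to other minimax models by Martin & Stasiński (2018). Our contribution is a pruning scheme with polynomial cost and a proof of its accuracy.

One-player search in random trees was studied by Karp & Pearl (1983), Pemantle (2009) and Gantert et al. (2011). Our one-player lower bound adapts Pemantle's argument and is included for contrast.

## 3 Pivotal Nodes and SPRUCE

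Suppose we want to know whether $V(v)\le t$ or $V(v)\ge t+s$. By (1), the window $[t,t+s]$ for $Y_c$ corresponds to the window $[X_c-t-s,\,X_c-t]$ for $V(c)$. A single descendant can carry $V(v)$ across the window only if neither player has a good alternative on the way to it.

**Definition 3.1 (Pivotal node).** Fix a node $v$, a threshold $t\in\mathbb R$ and a width $s\in(0,1]$. Set $t_v=t$, and set $t_c=X_c-t_u-s$ whenever $c$ is a child of $u$. A node in the subtree of $v$ is *pivotal* if, at every step $u\to c$ on the path from $v$ to it, each sibling $c'$ of $c$ satisfies $Y_{c'}\le t_u$. The node $v$ itself is pivotal.

Neither $t_u$ nor the event that $u$ is pivotal depends on the rewards below $u$.

**Lemma 3.2.** *There is a constant $K\ge1$ such that, for all $v,t,s$, the expected number of pivotal nodes is at most $K/s$.*

All proofs are in the appendix. Lemma 3.2 suggests that a search with tolerance $s$ needs to be careful at only $O(1/s)$ nodes. It does not say how to find them, since pivotality depends on the unknown values.

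### 3.1 SPRUCE

Algorithm 1 estimates values with tolerance $s_j=2^{-j}$ and error probability $2^{-r}$. It uses the constants

$$D=\lceil36b^3K\rceil,\qquad a=\lceil\log_2(64b^4K)\rceil.$$

Each call uses fresh randomness and ignores whatever was revealed outside that call. A node expanded by several calls is counted each time.

**Posterior estimates.** A search from $v$ returns the set $T$ of nodes it expanded. Its *frontier* consists of the unexpanded children of nodes in $T$, or of $v$ alone if $T$ is empty. We draw each frontier value from its prior and back these up with (1). The result is an exact sample from the posterior of $V(v)$.

**Pruning in rounds.** At each node, we compare the children at tolerances $s_0,\dots,s_{j-1}$ and drop those that look clearly worse. Coarse searches are cheap, so we run them with extra confidence. Fine searches are expensive, but round $i$ is reached with probability only $O(s_i)$.

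**Charging for close decisions.** The search is divided into blocks. Within a block, each line of play has an allowance. It pays $s_j$ for each node and $4^{i-j}$ for reaching round $i$. When the allowance runs out, a new block starts with $r$ reduced by one. The allowance is random, so a node ends a block with probability at most proportional to its own charge.

**Algorithm 1: SPRUCE.**

```
procedure SPRUCE(v, j)
    expand v
    for each child c, obtain V̂_c from ESTIMATE(c, j, j)
    return the first child that maximizes X_c − V̂_c

procedure ESTIMATE(v, j, r)
    T ← SEARCH(v, j, r)
    give each frontier node u of T an independent draw from F_h(u)
    back these up through T by (1), obtaining V̂ at v
    return (T, V̂)

procedure SEARCH(v, j, r)
    if r = 0, return ∅
    draw U uniformly from [0, D] and return BLOCK(v, j, r, U)

procedure BLOCK(u, j, r, x)
    if u is a leaf, return ∅
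    expand u;  T ← {u};  A ← children of u;  q ← s_j
    for i = 0, ..., j, as long as |A| ≥ 2:        (round i is reached)
        q ← q + 4^(i−j)
        if i < j:
            for c in A:
                (T', V̂) ← ESTIMATE(c, i, r + a(j−i))
                T ← T ∪ T';  Ŷ_c^i ← X_c − V̂
            A ← {c in A : Ŷ_c^i ≥ (max of Ŷ^i over A) − 2 s_i}
    for c in A:
        if q ≤ x:  T ← T ∪ BLOCK(c, j, r, x − q)
        else:      T ← T ∪ SEARCH(c, j, r − 1)
    return T
```

**Lemma 3.3 (Accuracy).** *For every node $v$, all integers $j,r\ge0$ and all $t\in\mathbb R$, the output $\hat V$ of ESTIMATE$(v,j,r)$ satisfies*

$$\mathbb P\big(V(v)\le t,\ \hat V\ge t+s_j\big)=\mathbb P\big(\hat V\le t,\ V(v)\ge t+s_j\big)\le2^{-r}.$$

**Lemma 3.4 (Cost).** *There are constants $\Gamma,R$ such that every execution of SEARCH$(v,j,r)$ makes at most $\Gamma^jR^r$ expansions.*

Thus halving either the tolerance or the error probability multiplies the cost bound by a constant. This gives our main results. Below, $\delta\in(0,1)$ and $C$ denotes a constant.

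**Theorem 3.5 (Best move).** *Let $j=\lceil\log_2(4b^2/\delta)\rceil$. At any fixed non-leaf node $v$, SPRUCE$(v,j)$ returns the optimal move with probability at least $1-\delta$ and makes at most $(2/\delta)^C$ expansions.*

Algorithm 1 assumes that we can sample from $F_h$. The next theorem removes this assumption and accounts for all computation.

**Theorem 3.6 (Exact solution).** *There is an algorithm that, given only $b$, $n$ and $\delta$, solves the game with probability at least $1-\delta$ in time at most $(2n/\delta)^C$.*

In the classical query model, an algorithm sees only the first player's total payoff at leaves of its choice. For Gaussian rewards, expansions can be simulated in that model by random rollouts.

**Corollary 3.7.** *If $\mu_1=\mu_2=\mathcal N(0,1)$, then Theorem 3.6 holds, with a larger $C$, for an algorithm that only evaluates leaves.*

| Task | Access | Cost |
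|---|---|---|
| Certify the value (Knuth & Moore, 1975) | Leaves | at least $b^{\lfloor n/2\rfloor}$ |
| Solve, Gaussian rewards | Leaves | at most $(2n/\delta)^C$ |
| Solve, log-concave rewards | Expansions | at most $(2n/\delta)^C$ |
| Best first move, known reward laws | Expansions | between $\min(n,c_0/\delta)$ and $(2/\delta)^C$ |
| Solve the one-player Gaussian problem | Expansions | $\exp(\Omega(n^{1/3}))$ |

*Table 1: The classical lower bound and the bounds proved here.*

## 4 Lower Bounds

One might suspect that these games are easy because the best move is visible from the first few levels. However, the information in those levels improves slowly with depth.

**Proposition 4.1.** *There is a constant $c_0>0$ such that, for $1\le k<n$, every rule that sees only the rewards in the first $k$ levels chooses a suboptimal first move with probability at least $c_0/k$.*

An algorithm with error $\delta$ therefore needs at least $\min(n,c_0/\delta)$ expansions in the worst case. Full-width lookahead needs a number exponential in that quantity, so at $\delta=1/n$ it is exponential in $n$.

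One might also suspect that the additive rewards alone make the problem easy. To test this, we remove the opponent by replacing (1) with $V(v)=\max_c(X_c+V(c))$.

**Proposition 4.2.** *In the one-player problem with $\mathcal N(0,1)$ rewards, an algorithm making at most $N$ expansions finds the optimal path with probability at most $(N+n)e^{-c_1n^{1/3}}+o(1)$ as $n\to\infty$, for a constant $c_1>0$.*

## 5 Conclusion

Incremental games with log-concave rewards can be solved exactly in polynomial time with high probability, although certifying the answer from the leaves takes exponential time. Our results do not cover discrete rewards or leaf-only access to non-Gaussian games, and they do not give a strategy that is optimal against every possible line of play. These extensions remain open, as does the best exponent.

# Appendix

## A Log-concave rewards

This appendix shows that the value distributions do not spread out as the height grows. We use three standard facts.

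1. A log-concave density of variance one is bounded by $1$ (Lovász & Vempala, 2007, Lemma 5.5).
2. Convolutions and distribution functions of log-concave densities are log-concave (Prékopa, 1973).
3. If $Z$ has log-concave density $g$ and quantile function $q_Z$, then $I_Z=g\circ q_Z$ is positive and concave on $(0,1)$. Indeed, its derivative is $(\log g)'\circ q_Z$.

**Lemma A.1.** *There is a constant $\kappa>0$ such that $\kappa\,G_h(1-G_h)\le g_h\le1$ for all $h\ge1$.*

*Proof.* The upper bound holds because $Y_c$ is $X_c$ plus an independent variable. By induction, every $g_h$ and every $f_h=bG_h^{b-1}g_h$ is log-concave.

Following Pearl (1980), let $\xi\in(0,1)$ solve $\xi=1-\xi^b$, and put $\lambda=b\xi^{b-1}$. Since $\xi=1-\xi^b<b(1-\xi)=b\xi^b$, we have $\lambda>1$. Define $\sigma(Z)=1/I_Z(\xi)$. Let $v$ have height $h$ and a child $c$. If $G_h(t)=\xi$, then $-t$ is the $\xi$-quantile of $-V(v)$, and $f_h(t)=\lambda g_h(t)$. Hence

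$$\sigma(-V(v))=\sigma(Y_c)/\lambda.\tag{2}$$

We next bound the effect of adding an independent reward $X$ to a log-concave $Z$. Let $m=\min(\xi,1-\xi)$. Concavity and positivity give $|I_Z(p)/I_Z(\xi)-1|\le|p-\xi|/m$. For $0<\gamma<m$, the spread

$$W_\gamma(Z)=q_Z(\xi+\gamma)-q_Z(\xi-\gamma)=\int_{\xi-\gamma}^{\xi+\gamma}\frac{dp}{I_Z(p)}$$

therefore lies between $2\gamma\sigma(Z)/(1+\gamma/m)$ and $2\gamma\sigma(Z)/(1-\gamma/m)$.

Take $\gamma<m/2$. Chebyshev's inequality gives $\mathbb P(|X-\mathbb EX|>1/\gamma)\le\gamma^2$. Thus $W_\gamma(X)\le2/\gamma$ and $W_\gamma(Z+X)\le W_{\gamma+\gamma^2}(Z)+2/\gamma$. It follows that $\sigma(X)\le2/\gamma^2$ and

$$\sigma(Z+X)\le\frac{(1+\gamma/m)(1+\gamma)}{1-2\gamma/m}\,\sigma(Z)+\frac2{\gamma^2}.$$

Fix $\gamma$ small enough that the coefficient of $\sigma(Z)$ equals $\theta\lambda$ with $\theta<1$. With (2), induction on the height gives $\sigma(Y_c)\le2/(\gamma^2(1-\theta))=:1/\kappa$. Finally, by concavity,

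$$I_{Y_c}(p)\ge\kappa\min\Big(\frac p\xi,\frac{1-p}{1-\xi}\Big)\ge\kappa p(1-p).\qquad\square$$

## B Proofs

Throughout, $B=b^3/\kappa$. In a formula at height $h$, $X$ denotes the reward of a move from that height.

### B.1 Proof of Lemma 3.2

For $h\ge1$, define the positive linear operator

$$L_h\phi(t)=b\,G_h(t)^{b-1}\,\mathbb E\,\phi(X-t-s).$$

Sibling subtrees are independent. So if $v$ has height $h$, the expected number of pivotal nodes $\ell$ levels below it is $L_h\cdots L_{h-\ell+1}1(t)$.

Let $w_0=0$ and $w_h(t)=(F_h(t+s)-F_h(t))/s$ for $h\ge1$. Then $0\le w_h\le b$. Fix $h\ge2$ and write $x=G_h(t)$ and $y=G_h(t+s)$. We establish two inequalities.

First, $\mathbb E\,w_{h-1}(X-t-s)=(y-x)/s$, and

$$y^b-x^b-bx^{b-1}(y-x)\ge(y-x)(y^{b-1}-x^{b-1})\ge y^{b-2}(y-x)^2\ge\frac{(y^b-x^b)^2}{b^2}.$$

Dividing by $s$ gives

$$L_hw_{h-1}\le w_h-s\,w_h^2/b^2.\tag{3}$$

Second, $L_{h-1}1=bF_{h-1}^{(b-1)/b}$ and $\mathbb E\,F_{h-1}(X-t-s)=1-y$. By Lemma A.1, $f_h\ge b\kappa x^b(1-y)$ throughout $[t,t+s]$. Jensen's inequality therefore gives

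$$L_hL_{h-1}1(t)\le b^2\big(x^b(1-y)\big)^{(b-1)/b}\le b^2\big(x^b(1-y)\big)^{1/2}\le\big(Bw_h(t)\big)^{1/2}.\tag{4}$$

Since $4z\le3+z^4$, we get $4L_hL_{h-1}1\le3+B^2w_h^2$.

Put $\psi_h=4+b^2B^2w_h/s$. We have $L_{h-1}w_{h-2}\le w_{h-1}$, by (3) when $h\ge3$ and trivially when $h=2$. Hence

$$1+L_hL_{h-1}\psi_{h-2}\le4+B^2w_h^2+\frac{b^2B^2}s\Big(w_h-\frac{s\,w_h^2}{b^2}\Big)=\psi_h.$$

Let $E_h(t)$ be the expected number of pivotal nodes at even distance from $v$. Then $E_0=E_1=1$ and $E_h=1+L_hL_{h-1}E_{h-2}$, so $E_h\le\psi_h\le4+b^3B^2/s$. Every other pivotal node is a child of one of these. We may take $K=(1+b)(4+b^3B^2)$. $\square$

### B.2 Proof of Lemma 3.3

We use strong induction on $j$ and write $s=s_j$.

Fix in advance, independently of the rewards, a separate random seed for each node $u$ and each $r'\ge1$. It supplies the allowance of SEARCH$(u,j,r')$ and, independently, the randomness of every ESTIMATE call that BLOCK$(u,j,r',\cdot)$ could make at $u$. For each $r'$, the estimates $\hat Y_c^i$, the rounds reached and the charge $q_u$ are then defined at every non-leaf $u$, whether or not the algorithm computes them. The variable $X_c-\hat Y_c^i$ depends only on its seed and the rewards below $c$.

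Let $\mathcal E_u$ be the event that some round $i<j$ is reached at $u$ and some child $c$ satisfies

$$\big(\hat Y_c^i\le t_u-s_i\ \text{ and }\ Y_c\ge t_u\big)\quad\text{or}\quad\big(\hat Y_c^i\ge t_u+s_i\ \text{ and }\ Y_c\le t_u\big).\tag{5}$$

In an execution of SEARCH$(v,j,r)$, call a node *inner* if it is expanded directly by a BLOCK call with index $j$. At an inner node, $\mathcal E_u$ refers to the value of $r'$ in that call. Call $u$ *outer* if SEARCH$(u,j,0)$ is invoked. Define

$$Z(v,r,t)=\#\{\text{pivotal outer nodes}\}+b\cdot\#\{\text{pivotal inner nodes }u\text{ at which }\mathcal E_u\text{ occurs}\}.$$

**Step 1: the error probability is at most $\mathbb EZ$.** Let $\mathcal F$ be generated by the seeds and by the rewards revealed during SEARCH$(v,j,r)$, including its nested calls. Given $\mathcal F$, the unrevealed rewards are independent and have their original laws. Thus $\hat V$ and $V(v)$ are conditionally independent and identically distributed. Both probabilities in the lemma equal $\mathbb E\Delta_v$, where

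$$\Delta_u=\mathbb P(V(u)\le t_u\mid\mathcal F)\;\mathbb P(V(u)\ge t_u+s\mid\mathcal F).$$

For a child $c$ of an inner node $u$, let $\alpha_c=\mathbb P(Y_c\le t_u\mid\mathcal F)$ and $\beta_c=\mathbb P(Y_c\ge t_u+s\mid\mathcal F)$. The definition of $t_c$ gives $\alpha_c\beta_c=\Delta_c$. Conditional independence and a union bound give

$$\Delta_u\le\sum_c\beta_c\prod_{c'}\alpha_{c'}.$$

Suppose $c$ was dropped in round $i$, so that $\hat Y_c^i<\hat Y_{c^*}^i-2s_i$ for a sibling $c^*$. Then $\hat Y_c^i\le t_u-s_i$ or $\hat Y_{c^*}^i\ge t_u+s_i$. In either case, the event $\{Y_c\ge t_u+s,\ Y_{c^*}\le t_u\}$ implies $\mathcal E_u$. The term for $c$ is therefore at most $\beta_c\alpha_{c^*}\le\mathbb P(\mathcal E_u\mid\mathcal F)$. Hence

$$\Delta_u\le b\,\mathbb P(\mathcal E_u\mid\mathcal F)+\sum_{c\text{ kept}}\Delta_c\prod_{c'\ne c}\alpha_{c'}.\tag{6}$$

Each kept child is inner, outer or a leaf. We have $\Delta\le1$ at outer nodes and $\Delta=0$ at leaves. When (6) is unrolled from $v$, the product of the $\alpha$'s on the way to $u$ is $\mathbb P(u\text{ pivotal}\mid\mathcal F)$. Given $\mathcal F$, pivotality of $u$ is independent of $\mathcal E_u$, which then depends only on rewards below $u$. So $\Delta_v\le\mathbb E[Z(v,r,t)\mid\mathcal F]$.

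**Step 2: close decisions are rare.** Fix a non-leaf $u$, a child $c$ and a value of $r'$. Let $\mathcal G_c$ be generated by all seeds and all rewards except the $b-1$ rewards $X_{c'}$ of the siblings of $c$.

If round $i\ge1$ is reached, two children have estimates $\hat Y^{i-1}$ within $2s_{i-1}$ of each other. One member of any pair differs from $c$, and its reward has density at most $1$. Each pair is therefore this close with conditional probability at most $4s_{i-1}=8s_i$. Summing over pairs gives

$$\mathbb P(\text{round }i\text{ is reached at }u\mid\mathcal G_c)\le4b^2s_i,\tag{7}$$

which also holds trivially for $i=0$. Consequently,

$$\mathbb E[q_u\mid\mathcal G_c]\le s+4b^2\sum_{i=0}^j4^{i-j}s_i\le9b^2s.\tag{8}$$

**Step 3: bounding $\mathbb EZ$.** Let $\zeta_r=\sup_{v,t}\mathbb EZ(v,r,t)$. We show by induction on $r$ that $\zeta_r\le2^{-r}$. Clearly $\zeta_0=1$.

For $r\ge1$, define every $q_u$ and $\mathcal E_u$ using $r'=r$. Let $\bar q_u$ be the sum of the charges on the path from $v$ to $u$, excluding $u$, and let $U$ be the allowance drawn at $v$. Separating the first block from the later ones gives

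$$Z(v,r,t)\le\sum_u\mathbf 1\{u\text{ pivotal}\}\Big(b\,\mathbf 1_{\mathcal E_u}+\mathbf 1\{\bar q_u\le U<\bar q_u+q_u\}\sum_{c\text{ child of }u}Z(c,r-1,t_c)\Big),\tag{9}$$

where $u$ ranges over all non-leaf nodes in the subtree of $v$.

For the first part of (9), condition on the rewards not below $u$. This fixes $t_u$ and whether $u$ is pivotal. Given also $X_c$, each alternative in (5) is an error of ESTIMATE$(c,i,r+a(j-i))$ at a fixed threshold. By the induction hypothesis on $j$, (5) has probability at most $2\cdot2^{-r-a(j-i)}$. It is $\mathcal G_c$-measurable, so by (7) the conditional probability of $\mathcal E_u$ is at most

$$\sum_{i<j}b\cdot4b^2s_i\cdot2\cdot2^{-r-a(j-i)}\le8b^3s\,2^{-r}\sum_{m\ge1}2^{(1-a)m}\le32b^3s\,2^{-r-a}.$$

By Lemma 3.2, the first part contributes at most $32b^4K\,2^{-r-a}\le2^{-r-1}$. When $j=0$ it is zero.

For the second part, $U$ is independent of all other variables in (9). Integrating over $U$ replaces its indicator by at most $q_u/D$. Pivotality of $u$ and $Z(c,r-1,t_c)$ are both $\mathcal G_c$-measurable, so (8) lets us replace $q_u$ by $9b^2s$. Given the rewards not below $c$, the mean of $Z(c,r-1,t_c)$ is at most $\zeta_{r-1}$. By Lemma 3.2, this part contributes at most

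$$\frac Ks\cdot b\cdot\frac{9b^2s}D\,\zeta_{r-1}\le\frac{\zeta_{r-1}}4\le2^{-r-1}.$$

Thus $\zeta_r\le2^{-r}$, and Step 1 completes the proof. $\square$

### B.3 Proof of Lemma 3.4

Let $N(j,r)$ be the largest possible number of expansions, so $N(j,0)=0$. For $r\ge1$, consider the tree formed by the first block and the children it keeps.

Each charge is less than $3$, so the charges along any path sum to at most $D+3$. A node that keeps two or more children has reached round $j$ and has charge at least $1$. The tree therefore has at most $b^{D+3}$ maximal paths.

On each path, at most $(D+3)2^j$ nodes are expanded, and at most $(D+3)4^{j-i}$ reach round $i$. Each round makes at most $b$ calls to ESTIMATE. With $M=(D+3)b^{D+4}$, we obtain

$$N(j,r)\le M\Big(2^j+N(j,r-1)+\sum_{m=1}^j4^mN(j-m,r+am)\Big).$$

Take $R=3M$ and $\Gamma=16MR^a$, and use induction on $(j,r)$ in lexicographic order. The first two terms each contribute at most $\Gamma^jR^r/3$. The last contributes at most $\Gamma^jR^r\,M\sum_{m\ge1}(4M)^{-m}\le\Gamma^jR^r/3$. $\square$

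### B.4 Proof of Theorem 3.5

Let $s=2^{-j}$ and $\hat Y_c=X_c-\hat V_c$. The pairs $(Y_c,\hat Y_c)$ are independent across children. If SPRUCE errs, there are distinct children with $Y_c>Y_{c'}$ and $\hat Y_c\le\hat Y_{c'}$. Then one of the following holds:

1. $0<Y_c-Y_{c'}<2s$;
2. $Y_c\ge Y_{c'}+2s$ and $\hat Y_c\le Y_{c'}+s$;
3. $Y_{c'}\le\hat Y_c-s$ and $\hat Y_{c'}\ge\hat Y_c$.

The first has probability at most $2s$. Each of the others is an error of one child's estimate at a threshold independent of that estimate and of the rewards below that child. By Lemma 3.3, each has probability at most $s$. The total over all pairs is at most $4b^2s\le\delta$.

By Lemma 3.4, the number of expansions is at most $1+b(\Gamma R)^j\le(2/\delta)^C$. $\square$

### B.5 Proof of Theorem 3.6

Two issues remain. Subtrees on the principal variation do not have the prior distribution, and the laws $F_h$ must be learned. We handle both with the operators at width zero,

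$$L_h^\circ\phi(t)=b\,G_h(t)^{b-1}\,\mathbb E\,\phi(X-t),$$

which satisfy $L_h^\circ f_{h-1}=f_h$ for $h\ge2$.

**Lemma B.1.** *There is a constant $K_0\ge1$ such that every product $\Pi=L_h^\circ\cdots L_{h-\ell+1}^\circ$ with $0\le\ell\le h$ satisfies $\Pi1\le K_0$, and $\int\Pi\phi\le K_0\int\phi$ for all $\phi\ge0$.*

*Proof.* The calculation in (4), with $s=0$, gives

$$L_h^\circ L_{h-1}^\circ1\le b^2\big(G_h^b(1-G_h)\big)^{1/2}\le(Bf_h)^{1/2}\le\tfrac12+\tfrac12Bf_h.$$

By induction, a product of length $2m$ maps $1$ to at most $2^{-m}+(1-2^{-m})Bf_h$. One further operator multiplies the supremum by at most $b$. So $\Pi1\le b(1+Bb)$.

Each operator multiplies integrals by at most $b$, which handles $\ell\le2$. For $\ell\ge3$, the innermost operator maps $\phi$ to a function bounded by $b\int\phi$, since $X$ has density at most $1$. The next $\ell-3$ operators multiply this bound by at most $b(1+Bb)$. By Lemma A.1, the outermost two map $1$ to a function with integral at most

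$$b^2\int G_h(1-G_h)^{1/2}\,dt\le\frac{b^2}\kappa\int_0^1(1-p)^{-1/2}\,dp=\frac{2b^2}\kappa.\qquad\square$$

**Lemma B.2.** *Mark the nodes of height $h\ge1$ by a common rule that uses only the rewards below the node and its own independent randomness. Let $\phi$ be the density of $V(u)$ on the event that a fixed node $u$ is marked, so that $\int\phi=\mathbb P(u\text{ is marked})$. Then the principal variation from a node of height $h'\ge h$ passes through a marked node with probability*

$$\int L_{h'}^\circ\cdots L_{h+1}^\circ\phi\ \le\ K_0\int\phi.$$

*Proof.* On the event that $c$ is marked, $Y_c$ has density $\mathbb E\phi(X-t)$. All its siblings have $Y_{c'}<t$ with probability $G_{h+1}(t)^{b-1}$. So $L_{h+1}^\circ\phi$ is the density of the parent's value on the event that its best child is marked. Iterate, and apply Lemma B.1. $\square$

**Lemma B.3.** *Let $1/\rho\ge6b^2K_0n$ be an integer and let $\eta=\rho^2$. Suppose the distribution functions of $\tilde\mu_1,\tilde\mu_2$ are uniformly within $2\eta$ of those of $\mu_1,\mu_2$. Starting from $\tilde F_0=F_0$, compute $\tilde G_h$ and $\tilde F_h$ from (1) with these reward laws, rounding the values of each $\tilde F_h$ down to multiples of $\eta$. Then $\|\tilde F_h-F_h\|_\infty\le\rho$ for all $h\le n$.*

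*Proof.* Let $e_h=|\tilde F_h-F_h|$. Replacing first the reward law and then the law of the child's value gives

$$|\tilde G_h(t)-G_h(t)|\le2\eta+\mathbb E\,e_{h-1}(X-t).$$

If $\|e_{h-1}\|_\infty\le\rho$, the right side is at most $2\rho$, and Taylor's theorem gives

$$e_h\le L_h^\circ e_{h-1}+2b\eta+b^2(2\rho)^2+\eta\le L_h^\circ e_{h-1}+6b^2\rho^2.$$

Suppose the claim holds at all smaller heights. Unrolling this inequality and applying Lemma B.1 gives $\|e_h\|_\infty\le6b^2K_0n\rho^2\le\rho$. $\square$

*Proof of Theorem 3.6.* **Exact draws.** First suppose that we can sample from every $F_h$. Starting at the root, apply Theorem 3.5 with error $\delta/(4K_0n)$, make the recommended move, and repeat with a fresh call. Output the resulting path and the alternating sum of its rewards.

The first mistake, if there is one, occurs on the principal variation. Mark a node if a call there would err. Lemma B.2 and a union bound over heights show that the failure probability is at most $\delta/4$.

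Each expansion directly launches at most $bj$ calls to ESTIMATE, and a call with tree $T$ makes at most $1+b|T|$ frontier draws. By Lemma 3.4, the number of draws and all other work are bounded on every execution by some $N=\mathrm{poly}(n/\delta)$.

**Approximate draws.** Fix the game, and replace each $F_h$ by any $\tilde F_h$ within uniform distance $\rho$. A frontier draw affects the execution through only one decision, either an update of $A$ or the choice of a move.

With the other draws for that decision fixed, the affected child's estimate is monotone in this draw. As that estimate increases, the decision changes at most $b$ times: the child enters the selected set at most once, and each sibling leaves at most once. The decision is thus constant on each of at most $b+1$ intervals, whose probabilities change by at most $2\rho$ each.

Replacing one draw therefore changes the law of the decision by at most $(b+1)\rho$ in total variation. Coupling the decisions in order, the two executions differ with probability at most $(b+1)\rho N$. Choose

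$$1/\rho=\big\lceil\max\{6b^2K_0n,\ 4(b+1)N/\delta\}\big\rceil,$$

so that this is at most $\delta/4$. The bound holds for each fixed game, so $\tilde F_h$ may depend on the game.

**Learning the laws.** Let $\eta=\rho^2$ and $m=\lceil\eta^{-2}\ln(16/\delta)\rceil$. Reveal all rewards down to depth $\lceil\log_bm\rceil+1$. If this exhausts the tree, solve it directly. Otherwise we have $m$ independent samples from each reward law.

An empirical distribution function has uniform error above $\eta$ with probability at most $2e^{-2m\eta^2}$ (Massart, 1990). Together with Chebyshev's inequality, this shows that with probability at least $1-\delta/2$:

- both empirical distribution functions have error at most $\eta$; and
- each set of samples has range at most $2\sqrt{8m/\delta}$.

Abort if the range condition fails. Round each set down to a grid of mesh $\eta$ through its first sample, and let $\tilde\mu_1,\tilde\mu_2$ be the resulting empirical laws. The reward densities are at most $1$, so these laws satisfy the hypothesis of Lemma B.3.

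Each $\tilde F_h$ is supported on polynomially many consecutive points of a grid. It can therefore be tabulated and sampled in polynomial time. The total failure probability is at most $\delta/4+\delta/4+\delta/2=\delta$. $\square$

### B.6 Proof of Corollary 3.7

Let $S_v$ be the first player's accumulated payoff at $v$. It is zero at the root and has independent standard Gaussian increments. Let $Q(c)$ be the average of $S$ over the leaves below $c$.

Suppose $c$ has height $h\ge1$ and parent $u$. Given $S_c$, the leaf values below $c$ are Gaussian with common mean $S_c$. Their covariance matrix is nonsingular and has constant row sums, so $Q(c)$ is sufficient for $S_c$. Also $Q(c)-S_c\sim\mathcal N(0,\tau)$, where $\tau=\sum_{i=1}^hb^{-i}\ge1/b$. Given all leaf values, $S$ is therefore a Markov process down the tree, with transitions

$$S_c\mid S_u\ \sim\ \mathcal N\Big(\frac{\tau S_u+Q(c)}{1+\tau},\ \frac\tau{1+\tau}\Big).\tag{10}$$

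Resampling the internal values by (10) produces a game with the original distribution and the same leaves. It has the same root value and principal variation. Run the algorithm of Theorem 3.6 on this game with error $\delta/2$. When $S_c$ is first needed, sample it by (10), or query it if $c$ is a leaf, and store it. At most $N'=\mathrm{poly}(n/\delta)$ values are needed.

It remains to replace $Q(c)$ by an average of $m$ uniformly random leaves below $c$. With probability at least $1-\delta/4$, all leaf values are bounded in absolute value by $\Lambda=\sqrt{2n\ln(8b^n/\delta)}$. Fix such leaf values. Each average then has expected absolute error at most $\Lambda/\sqrt m$.

The variance in (10) is at least $1/(b+1)$, so each draw changes by at most $\Lambda\sqrt{(b+1)/m}$ in total variation. With $m=\lceil(b+1)(4N'\Lambda/\delta)^2\rceil$, the total change is at most $\delta/4$. $\square$

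### B.7 Proof of Proposition 4.1

Form a second game by resampling all rewards deeper than level $k$, and denote its values by primes. With the same internal randomness, the rule chooses the same move in both games. It suffices to show that their optimal moves differ with probability $\Omega(1/k)$.

Let $m=n-k\ge1$. At height $h\ge m$, put $d_h(t)=\mathbb P(V\le t<V')$, so that $d_m=F_m(1-F_m)$. Write $\bar\phi(t)=\mathbb E\phi(X-t)$. For $h>m$, exchangeability gives $\mathbb P(Y_c\le t<Y_c')=\bar d_{h-1}(t)$. Hence $d_h=\Phi_h(d_{h-1})$, where

$$\Phi_h(\phi)=G_h^b-(G_h-\bar\phi)^b.$$

On $0\le\phi\le d_{h-1}$, this map is monotone and satisfies $L_h^\circ\phi-b^2\bar\phi^2\le\Phi_h(\phi)\le L_h^\circ\phi$.

Set $\theta=1/(4K_0)$ and $\alpha=1/(4b^2K_0k)$, and define

$$\phi_m=\alpha f_m\mathbf 1\{\theta\le F_m\le1-\theta\},\qquad\phi_h=\Phi_h(\phi_{h-1}).$$

Since $\alpha b\le\theta/2$, we have $\phi_m\le d_m$. By induction, $0\le\phi_h\le\min(d_h,\alpha f_h)$. In particular, $\bar\phi_{h-1}\le\alpha g_h$ and $\int\bar\phi_{h-1}^2\le\alpha^2$.

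Apply Lemma B.2 to the nodes with $F_m(V)\notin[\theta,1-\theta]$ and to their complement. This gives $\int L_{n-1}^\circ\cdots L_{m+1}^\circ\phi_m\ge\alpha(1-2\theta K_0)=\alpha/2$. Lemma B.1 bounds the accumulated quadratic terms, so

$$\int\phi_{n-1}\ge\alpha/2-kK_0b^2\alpha^2=\alpha/4.$$

Let $\psi=\bar\phi_{n-1}$. Then $\int\psi\ge\alpha/4$ and $\psi\le\alpha g_n$. So $\psi$ has integral at least $\alpha/8$ over $J=\{t:1/16\le G_n(t)\le15/16\}$.

Number the root's children, and let $W=\max_{c\ge2}Y_c$ and $W'=\max_{c\ge2}Y_c'$. By Lemma A.1, the density $(b-1)G_n^{b-2}g_n$ of $W$ is at least $\kappa16^{-b}$ on $J$. Condition on $(W,W')$, and ignore ties of probability zero.

- If $W'\le W$, the event $Y_1\le W<Y_1'$ makes child 1 optimal only in the second game.
- If $W'>W$, the event $Y_1'\le W<Y_1$ makes child 1 optimal only in the first game.

Each event has conditional probability at least $\psi(W)$. The optimal moves therefore differ with probability at least $\mathbb E\psi(W)\ge\kappa16^{-b}\alpha/8$. $\square$

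### B.8 Proof of Proposition 4.2

As in Pemantle (2009), we show that the optimal path contains a node of a rare kind. Let $\theta=\sqrt{2\ln b}$, and let $H(u,w)$ be the sum of $X-\theta$ over the moves from $u$ to its descendant $w$. Set $x=\gamma n^{1/3}$, for a small constant $\gamma>0$, and $\ell=\lfloor n/4\rfloor$. Call $u$ *special* if either

1. some descendant $w$ has $H(u,w)\ge x/2$; or
2. along some path of length $\ell$ from $u$, all partial sums $H(u,\cdot)$ lie in $[-x,x]$.

The sum of $e^{\theta H(u,w)}$ over the nodes $w$ at distance $i$ below $u$ is a nonnegative martingale in $i$ with mean one. The first event therefore has probability at most $e^{-\theta x/2}$.

Tilting by $be^{\theta(X-\theta)}$ makes $X-\theta$ standard Gaussian. So the second event has probability at most $e^{\theta x}$ times the probability that a standard Gaussian walk stays in $[-x,x]$ for $\ell$ steps. Each stretch of $\lceil x^2\rceil$ steps moves the walk by more than $2x$ with probability at least $0.04$. This gives the bound $e^{\theta x}\,0.96^{\lfloor\ell/\lceil x^2\rceil\rfloor}$. For small $\gamma$ and large $n$, any fixed node is thus special with probability at most $e^{-c_1n^{1/3}}$.

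The optimal total reward is $\theta n-\frac3{2\theta}\ln n+O_{\mathbb P}(1)$ (Aïdékon, 2013). With probability $1-o(1)$, the optimal leaf $w^*$ therefore satisfies $H(\mathrm{root},w^*)\ge-x/4$. On this event, choose $u$ on the optimal path to minimize $H(\mathrm{root},u)+(x/n)\,\mathrm{depth}(u)$.

If $u$ has height at least $n/4$, then $H(u,\cdot)\ge-x$ along the rest of the path, so one of the two conditions holds. Otherwise $H(\mathrm{root},u)\le-3x/4$, so $H(u,w^*)\ge x/2$. In both cases $u$ is a special non-leaf node.

Let the algorithm also expand the path it outputs, at a cost of at most $n$ further expansions. When a node is first expanded, the rewards below it are independent of everything seen earlier. The probability of ever expanding a special node is therefore at most $(N+n)e^{-c_1n^{1/3}}$, which proves the claim. $\square$
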